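# Critical Learning Rates for Boulevard: When Boosted Trees Inherit the Consistency of Their Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Boulevard boosting can fail where the random forest made of the same trees succeeds. For non-adaptive trees we find exactly when it can. With two or more covariates, Boulevard with learning rate $\lambda$ is universally consistent in $L^p$ if and only if
$$\lambda<\lambda_p=\inf_{\theta>0}\frac{\cosh^2\theta}{\sinh^2((1-2/p)\theta)}.$$
For example, $\lambda_1=1$, $\lambda_2=\infty$ and $\lambda_4=8$. For prediction at a point the critical rate is 1. Above it, a prediction can diverge for uniform covariates and a linear regression function while the forest is uniformly consistent. With one covariate no rate is critical: the absolute weights sum to at most $(1+\lambda)(2+\lambda)/2$ for every sample and every forest, and this order is sharp. We also obtain a central limit theorem whose conditions on the trees involve only the forest's weights and bias.

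## 1 Introduction

This paper compares two ways of using one distribution of random trees. A random forest (Breiman, 2001) fits every tree to the responses and averages the results. When the partitions ignore the responses, its weights are nonnegative and consistency needs only small leaves that hold many points (Stone, 1977; Biau et al., 2008). Boulevard (Zhou and Hooker, 2018) also averages its trees, but fits each one to the current residuals.

We observe $(x_1,y_1),\dots,(x_n,y_n)\in[0,1]^d\times\mathbb R$ from the model
$$X\sim\mu,\qquad Y=f(X)+\epsilon,\qquad \mathbb E[\epsilon\mid X]=0,$$
and consider the following procedure.

**Algorithm 1 (Non-adaptive Boulevard).** Set $g_0=0$. For $b=1,2,\dots$:

- Draw a tree structure from a fixed distribution $\mathcal Q$, independently of the responses and of earlier draws.
- Let $t_b$ be the leafwise mean of the residuals $y_i-g_{b-1}(x_i)$.
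- Set $g_b=\frac{b-1}{b}g_{b-1}+\frac{\lambda}{b}t_b$.

The prediction is $\hat f_\lambda=\frac{1+\lambda}{\lambda}\lim_b g_b$. We write $\hat f_0$ for the forest drawn from $\mathcal Q$.

Zhou and Hooker (2018) take $\lambda<1$, identify the limit as a kernel ridge regression, and prove that it is asymptotically normal. They use $\lambda<1$ to sum a geometric series that controls how influence travels through overlapping leaves. The restriction looks removable, since ridge regression makes sense for every positive penalty.

Later work has crossed it. Fang et al. (2025) introduce a dropout variant, whose limit is $\hat f_{\lambda q}$ for retention probability $q$, and a parallel variant with $J$ trees per round, whose limit is $\hat f_{J-1}$. Fang et al. (2026) treat additive models. The limit theorems in these papers assume a Lipschitz signal, a covariate density bounded above and below, and prescribed rates for the leaves.

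Boulevard's weights can be negative, so it is not clear that it retains the much more general guarantees of its forest. We ask: **for which learning rates is Boulevard consistent whenever its trees satisfy the conditions that make the forest consistent?** In outline, the answer is as follows.

1. **Two or more covariates.** The largest factor by which boosting can inflate the $\ell^p$ norm of the forest's bias is exactly $(1-\lambda/\lambda_p)^{-1}$ for $\lambda<\lambda_p$, and it is infinite otherwise. Universal $L^p$ consistency holds if and only if $\lambda<\lambda_p$.
2. **One covariate.** For every $\lambda$, the absolute sum of the weights is bounded independently of the sample and the trees. Its worst case has order $(1+\lambda)^2$. Universal $L^p$ consistency holds for all $\lambda$ and all finite $p\ge1$.
3. **Prediction at a point.** For $d\ge2$, the range $\lambda<1$ cannot be enlarged, even for uniform covariates. Failure occurs with a linear $f$ when $\lambda>1$ and with a continuous $f$ when $\lambda=1$.
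4. **Inference.** For every $\lambda$, Boulevard's weights satisfy the negligibility condition for a central limit theorem exactly when the forest's do. Undersmoothing always passes from the forest to Boulevard if and only if $d=1$ or $\lambda<1$.

We know of no earlier distribution-free consistency theorem for Boulevard, nor of any result showing that a bound on its learning rate is necessary.

Section 2 reduces the question to the norm of a resolvent, and Section 3 bounds that norm. Sections 4 and 5 treat consistency and the limiting distribution. All proofs are in Appendix A.

## 2 Boulevard and Its Forest

### 2.1 Trees as Weights

A *tree structure* $q$ is a finite partition of $[0,1]^d$ by recursive axis-parallel cuts, with points on a cut sent to the upper side. A *forest* is a distribution $\mathcal Q$ over tree structures. A *design* is a list $x_1,\dots,x_n$, with repetitions allowed.

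Following Zhou and Hooker (2018), let $s_q(x)\in\mathbb R^n$ be the uniform probability vector on the design points in the leaf of $x$, or zero if there are none. The matrix $S_q$ with rows $s_q(x_i)^T$ is an orthogonal projection. Put
$$k(x)=\mathbb E_q[s_q(x)],\qquad K=\mathbb E_q[S_q],\qquad R=(I+\lambda K)^{-1}.$$
The rows of $K$ sum to 1. In particular:

**(K)** $K$ is symmetric, positive semidefinite and entrywise nonnegative, with row sums at most 1.

We use $\|\cdot\|_p$ for the $\ell^p$ norm and its operator norm. Property (K) gives $\|K\|_p\le1$ for all $p$, and $\|R\|_2\le1$. The vectors of responses, true values and fitted values are $\mathbf y$, $\mathbf f$ and $\hat{\mathbf y}_\lambda$.

### 2.2 The Limit

The following routine extension of Theorem 3.2 of Zhou and Hooker (2018) needs no truncation and no bound on $\lambda$.

**Lemma 2.1.** *For every $\lambda>0$, Algorithm 1 converges almost surely at each $x$, and*
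$$\hat f_\lambda(x)=r(x)^T\mathbf y,\qquad r(x)=(1+\lambda)R\,k(x).$$

At $\lambda=0$ this formula gives the forest. The failures described below therefore belong to the limit itself and are not failures to converge.

### 2.3 Amplification

Direct calculation gives
$$(1+\lambda)KR=\tfrac{1+\lambda}{\lambda}(I-R),\qquad (1+\lambda)R=I+\lambda R(I-K),\tag{1}$$
$$\hat{\mathbf y}_\lambda-\mathbf f=R\big\{(1+\lambda)(\hat{\mathbf y}_0-\mathbf f)+\lambda(I-K)\mathbf f\big\}.\tag{2}$$
Taking expectations in (2), Boulevard's bias vector is $R$ times the forest's.

**Definition 2.1.** Let
$$C_{p,d}(\lambda)=\sup\|R\|_p,\qquad \Lambda_d(\lambda)=\sup\|r(x)\|_1 .$$
The suprema run over all sample sizes, designs and forests in dimension $d$. The second also runs over all $x$ whose leaf is almost surely nonempty, that is, $\|k(x)\|_1=1$.

By (2) and Jensen's inequality, conditionally on the design,
$$\mathbb E\|\hat{\mathbf y}_\lambda-\mathbf f\|_p\le(1+2\lambda)\,C_{p,d}(\lambda)\;\mathbb E\|\hat{\mathbf y}_0-\mathbf f\|_p .$$
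Whenever $C_{p,d}(\lambda)$ is finite, Boulevard thus inherits every in-sample $\ell^p$ rate of its forest, for every signal.

## 3 Critical Learning Rates

### 3.1 Two or More Covariates

For $1\le p\le\infty$, define
$$\lambda_p=\inf_{\theta>0}\frac{\cosh^2\theta}{\sinh^2((1-2/p)\theta)} .$$
Elementary minimization gives these values.

| $p$ | $1$ or $\infty$ | $4/3$ or $4$ | $3/2$ or $3$ | $2$ |
|---|---|---|---|---|
| $\lambda_p$ | $1$ | $8$ | $9+6\sqrt3$ | $\infty$ |

**Theorem 3.1 (Exact Amplification).** *Let $1\le p\le\infty$. If $\lambda<\lambda_p$, every matrix satisfying (K) has $\|R\|_p\le(1-\lambda/\lambda_p)^{-1}$. For every $d\ge2$,*
$$C_{p,d}(\lambda)=\begin{cases}(1-\lambda/\lambda_p)^{-1},&\lambda<\lambda_p,\\ \infty,&\lambda\ge\lambda_p.\end{cases}$$
*For $p<\infty$ this is also the supremum of the ratio of Boulevard's $\ell^p$ bias to the forest's.*

For $p\in\{1,\infty\}$ the upper bound is the geometric series behind Lemma 4.1 of Zhou and Hooker (2018). For other $p$ we reduce it to a two-point inequality, a method familiar from the $L^p$ theory of Markov semigroups (Liskevich and Perelmuter, 1995). For the lower bound we take a tensor power of the extremal two-point example and realize it with dyadic trees on the point set of Hammersley (1960).

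### 3.2 One Covariate

**Theorem 3.2 (No Critical Rate on the Line).** *For every $\lambda>0$ and $1\le p\le\infty$, we have $C_{p,1}(\lambda)\le1+\lambda+\lambda^2/2$. Moreover,*
$$\frac{(1+\lambda)^2}{\pi^2}\le\Lambda_1(\lambda)\le\frac{(1+\lambda)(2+\lambda)}{2}.$$

No relation is assumed between the sizes of different leaves. The proof turns each tree into a particle whose velocity is its fitted value. The fixed point equation becomes conservation of momentum, and the weighted sum of distances between particles bounds the distance that a distinguished particle travels. Monotone pairwise functionals of this kind go back to Glimm (1965).

The contrast between dimensions has a parallel in approximation theory. Least squares spline projections are bounded in maximum norm on arbitrary meshes of the line (Shadrin, 2001), but not on arbitrary planar triangulations (Oswald, 2008). Those results concern a single projection, whereas ours concern the resolvent of an average of projections. When $d=1$, a column of $R$ can also be read as the electrical current along a path with chords. The general $\ell^1$ bound for such currents of Schild et al. (2018) holds on average over edges and grows with $n$.

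### 3.3 Subsampling

By Theorem 2.1 of Zhou and Hooker (2018), the subsampled kernel with empty leaves set to zero satisfies (K). The upper bound in Theorem 3.1 therefore applies to it.

Alternatively, let a leaf missed by a uniform subsample use its full-sample mean. By symmetry within each leaf, $k$ and $K$ are then the same as without subsampling, and all our results apply.

## 4 Consistency

### 4.1 Universal Consistency

Let the observations be i.i.d. Call a deterministic sequence of forests $\mathcal Q_n$ *admissible* if:

- **(A1)** every leaf has diameter at most $d_n$, where $d_n\to0$;
- **(A2)** every tree has at most $L_n$ leaves, where $L_n/n\to0$.

**Theorem 4.1 (Universal Consistency).** *Let $1\le p<\infty$ and $\lambda\ge0$.*

*(i) Suppose $d=1$ or $\lambda<\lambda_p$. For every admissible sequence and every distribution with $\mathbb E|Y|^p<\infty$,*
$$\mathbb E\int|\hat f_\lambda-f|^p\,d\mu\to0 .$$

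*(ii) Suppose $d\ge2$ and $\lambda\ge\lambda_p$. There are an admissible sequence and a noiseless distribution with $\mathbb E|Y|^p<\infty$ for which $\int|\hat f_\lambda-f|^p\,d\mu\to\infty$ in probability.*

Part (i) at $\lambda=0$ shows that the forest in part (ii) is consistent. The proof of (i) follows the exchangeability and density scheme of Stone (1977). A leave-one-out identity for the resolvent replaces positivity of the weights.

For the parallel variant of Fang et al. (2025) with $d\ge2$, the limit $\hat f_{J-1}$ is universally consistent in $L^2$ for every $J$. It is so in $L^3$ exactly when $J\le20$, in $L^4$ exactly when $J\le8$, and in $L^1$ for no $J\ge2$.

### 4.2 Prediction at a Point

Fix $x$, and let $\beta_n$ be the largest absolute bias of the forest at the points $x,x_1,\dots,x_n$, given the design. By (1), and because the eigenvalues of $(1+\lambda)R$ lie in $[1,1+\lambda]$,
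$$|r(x)^T\mathbf f-f(x)|\le\big(1+\|r(x)\|_1\big)\beta_n,\qquad \|k(x)\|_2\le\|r(x)\|_2\le(1+\lambda)\|k(x)\|_2.\tag{3}$$
Suppose that $\Lambda_d(\lambda)<\infty$, $\|k(x)\|_1=1$ and the error variances are bounded. Then Boulevard is consistent at $x$ whenever $\beta_n\to0$ and $\|k(x)\|_2\to0$. The next theorem shows what can happen otherwise, with the simplest covariate distribution.

**Theorem 4.2 (Pointwise Threshold).** *Let $d\ge2$.*

*(i) $\Lambda_d(\lambda)=(1+\lambda)/(1-\lambda)$ for $\lambda<1$, and $\Lambda_d(\lambda)=\infty$ for $\lambda\ge1$.*

*(ii) Let $X$ be uniform, let the errors be i.i.d. with mean zero and independent of $X$, and fix $x_0\in[0,1)^d$. If $\lambda>1$ and $f(x)=x^{(1)}$ is the first coordinate, there is an admissible sequence for which, in probability,*
$$\sup_x|\hat f_0(x)-f(x)|\to0,\qquad|\hat f_\lambda(x_0)|\to\infty .$$
*Its leaves can be taken to have volume at least $1/\log n$ for large $n$. If $\lambda=1$, the same conclusion holds for some continuous $f$.*

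The construction arranges that influence which has crossed $\ell$ leaves lands in a different region for each $\ell$. The terms of the alternating geometric series then cannot cancel.

These leaves shrink slowly and violate the rate conditions of the existing central limit theorems, so those theorems are not contradicted. The example shows that some further condition on the leaves is needed once $\lambda\ge1$.

### 4.3 Congruent Leaves

The leaves above have very unequal shapes. In high dimension, identical cubes produce equally large weights.

Consider the population problem on $\mathbb R^d$, with Lebesgue measure as design and a uniformly shifted unit grid as tree. Then $K$ is convolution with $\tau(x)=\prod_j(1-|x^{(j)}|)_+$. Boulevard's weight function solves
$$\rho_d+\lambda\,\tau*\rho_d=(1+\lambda)\tau.$$
An integrable solution exists by Wiener's lemma, since $\tau$ has a nonnegative Fourier transform.

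**Proposition 4.3.** *As $d\to\infty$, $\|\rho_d\|_{L^1}$ tends to $(1+\lambda)/(1-\lambda)$ if $\lambda<1$, and to infinity if $\lambda\ge1$.*

## 5 Limiting Distribution

We now condition on the design. The design, forest, signal and test point may all depend on $n$. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Write $k_n=k(x)$ and $r_n=r(x)$, and assume $\|k_n\|_1=1$. Consider two conditions on the forest:

- **(F1)** $\|k_n\|_\infty/\|k_n\|_2\to0$;
- **(F2)** $\beta_n/\|k_n\|_2\to0$.

The first says that no observation dominates the forest's variance. The second says that the forest is undersmoothed.

**Theorem 5.1 (Transfer of Asymptotic Normality).** *Fix $\lambda\ge0$.*

*(i) Condition (F1) holds if and only if $\|r_n\|_\infty/\|r_n\|_2\to0$. In that case $(\hat f_\lambda(x)-r_n^T\mathbf f)/\|r_n\|_2\xrightarrow{d}N(0,\sigma^2)$.*

*(ii) If $d=1$ or $\lambda<1$, then (F1) and (F2) imply*
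$$\frac{\hat f_\lambda(x)-f(x)}{\|r_n\|_2}\xrightarrow{d}N(0,\sigma^2).$$

*(iii) If $d\ge2$ and $\lambda\ge1$, there is a sequence of problems satisfying (F1) and (F2) along which this ratio tends to infinity in probability.*

In (iii), normal confidence intervals from the forest attain their nominal coverage, while the coverage of Boulevard's tends to zero.

Part (ii) needs no deterministic bound on leaf diameters, no density condition and no limit on the number of tree structures. In the setting of Zhou and Hooker (2018), $f$ is Lipschitz and leaves have diameter $O(n^{-1/(d+1)})$ and at least $n^{1/(d+2)}$ points. There $\|k_n\|_2\gtrsim n^{-1/(2d+2)}$, so both (F1) and (F2) hold.

For $\lambda\ge1$, additional undersmoothing restores the conclusion. Choose $p$ with $\lambda<\lambda_p$. By (1), the bias is at most $\{1+\lambda C_{p,d}(\lambda)n^{1/p}\}\beta_n$, so it suffices that $n^{1/p}\beta_n=o(\|k_n\|_2)$. At $\lambda=1$, the exponent $1/p$ can be arbitrarily small.

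## 6 Discussion

Boulevard converges at every learning rate, and in squared error it is always within a constant factor of its forest. Under every other $L^p$ loss it has a finite critical rate once there are two covariates. The condition $\lambda<1$ is exactly the range in which Boulevard is as reliable as its forest for all these losses in all dimensions.

Three matters remain open. Our results concern trees that do not adapt to the responses. The sharp examples for $1<p<\infty$ use discrete covariates, and the threshold may be larger in a fixed dimension when the density is bounded above and below. Finally, the two bounds on $\Lambda_1$ differ by a factor of up to $\pi^2$.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $q_b$ be the $b$th structure and $e_b=(g_b(x_i))_i-\lambda KR\mathbf y$. The residual vector after $b$ steps is $R\mathbf y-e_b$, so
$$e_b=e_{b-1}-\tfrac1b(I+\lambda S_{q_b})e_{b-1}+\tfrac\lambda b(S_{q_b}-K)R\mathbf y .$$
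Since $K$ is positive semidefinite, there is a constant $c$, depending on $\lambda$ and the sample, with
$$\mathbb E\big[\|e_b\|_2^2\mid q_1,\dots,q_{b-1}\big]\le(1-2/b+c/b^2)\|e_{b-1}\|_2^2+c/b^2 .$$
By the almost supermartingale theorem of Robbins and Siegmund (1971), almost surely $\|e_b\|_2^2$ converges and $\sum_b\|e_{b-1}\|_2^2/b<\infty$. Hence $e_b\to0$. The strong law then gives
$$g_b(x)=\frac\lambda b\sum_{j\le b}s_{q_j}(x)^T(R\mathbf y-e_{j-1})\to\lambda k(x)^TR\mathbf y.\qquad\blacksquare$$

### A.2 Reduction to Cells

Suppose the design lies in finitely many disjoint sets, called *cells*, none of which is split by any tree. Let cell $a$ hold a fraction $w_a>0$ of the design, with mean response $g_a$. Define $(K_wg)_a$ as the expected $w$-weighted mean of $g$ over the leaf containing $a$. The matrix $K_w$ is self-adjoint and positive semidefinite in $\ell^2(w)$.

We have $\hat f_\lambda(x)=k(x)^T\{(1+\lambda)\mathbf y-\lambda\hat{\mathbf y}_\lambda\}$. The prediction therefore takes a constant value $h_a$ on cell $a$, and
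$$h=K_w\{(1+\lambda)g-\lambda h\},\qquad\text{so}\qquad h=B_wg,\quad B_w=(1+\lambda)(I+\lambda K_w)^{-1}K_w.\tag{4}$$
For $x$ in cell $a$, $\|r(x)\|_1$ is the absolute sum of row $a$ of $B_w$. The matrix $B_w$ is continuous in $K_w$ wherever the inverse exists. We use this in three ways.

**(C1) Sampling.** Fix the forest and cells of positive probability, and sample i.i.d. By the strong law, $h$ converges almost surely to (4) evaluated at the population masses and means. The same holds within any region that every tree separates from its complement, since $K$ is then block diagonal.

**(C2) Geometric masses.** Let $w_a\propto M^{\nu(a)}$, with $M$ and $\nu(a)$ integers, and suppose each leaf has a unique heaviest cell. As $M\to\infty$, $K_w$ tends to the transition matrix $K_\infty$ of the *corner chain*, which draws a tree and moves to the heaviest cell of its current leaf. Ordering cells by $\nu$ makes $K_\infty$ triangular with nonnegative diagonal. Thus $I+\lambda K_\infty$ is invertible and $B_w$ converges to the corresponding matrix $B_\infty$.

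**(C3) New points.** Suppose $x$ is not a design point and $\|k(x)\|_1=1$. Take $x$ and the distinct design points as cells. Let the mass of $x$ tend to zero through rationals, keeping the other proportions fixed. The column of $K_w$ at $x$ tends to zero, so the limiting inverse exists, and the absolute row sum of $B_w$ at $x$ tends to $\|r(x)\|_1$. The supremum defining $\Lambda_d$ may therefore be restricted to design points.

### A.3 Proof of Theorem 3.1

For $p<\infty$ and $t>0$, set
$$\kappa(t)=\frac{(t^{(p-1)/2}-t^{1/2})^2}{(1+t^{p/2})^2}.$$
The substitution $t^{p/4}=e^\theta$ shows that $\kappa_p:=\sup_t\kappa(t)=1/\lambda_p$.

*Upper bound.* For $p\in\{1,\infty\}$, sum the series $\sum_j(-\lambda K)^j$. For $1<p<\infty$, write $a^{\langle s\rangle}=|a|^s\operatorname{sign}a$. We claim that for all real $a,b$,
$$ab^{\langle p-1\rangle}+ba^{\langle p-1\rangle}+\kappa_p(|a|^p+|b|^p)\ge2(1+\kappa_p)\,a^{\langle p/2\rangle}b^{\langle p/2\rangle}.\tag{5}$$
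This is clear if $ab=0$. Otherwise we may scale to $a=t>0$ and $b=\pm1$. The left side minus the right side is then
$$\kappa_p(1\mp t^{p/2})^2\pm(t^{(p-1)/2}-t^{1/2})^2,$$
which is nonnegative for both signs.

Apply (5) to $(u_i,u_j)$, multiply by $K_{ij}/2$, and sum over $i,j$. Property (K) gives
$$\langle u^{\langle p-1\rangle},Ku\rangle+\kappa_p\|u\|_p^p\ge(1+\kappa_p)\langle u^{\langle p/2\rangle},Ku^{\langle p/2\rangle}\rangle\ge0 .$$
By Hölder's inequality,
$$(1-\lambda\kappa_p)\|u\|_p^p\le\langle u^{\langle p-1\rangle},(I+\lambda K)u\rangle\le\|u\|_p^{p-1}\|(I+\lambda K)u\|_p,$$
which is the upper bound.

*Lower bound.* Since $R$ is symmetric, $\|R\|_\infty=\|R\|_1$, so assume $p<\infty$. It suffices to work in the plane. Fix $t$ such that $o=t^{-p/2}$ is rational. For $\omega\in\{0,1\}^m$ with $|\omega|$ ones, include the point
$$\Big(\sum_j\omega_j2^{-j},\ \sum_j\omega_j2^{j-m-1}\Big)$$
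with multiplicity proportional to $o^{|\omega|}$.

The forest is uniform on $m$ trees, where tree $j$ is the regular grid with $2^{j-1}\times2^{m-j}$ boxes. A leaf of tree $j$ fixes every digit except $\omega_j$. For $u(\omega)=(-t)^{|\omega|}$ we therefore have
$$(Ku)(\omega)=u(\omega)\,\frac1m\sum_j\gamma(\omega_j),\qquad\gamma(0)=\frac{1-ot}{1+o},\quad\gamma(1)=-\frac{\gamma(0)}t .$$
Under the probability proportional to $o^{|\omega|}|u(\omega)|^p$, the digits are independent, with odds $ot^p=1/o$ of being 1. The mean of $\gamma(\omega_j)$ is then
$$-\frac{(1-ot)^2}{t(1+o)^2}=-\kappa(t).$$
The law of large numbers and bounded convergence give $\|Ku+\kappa(t)u\|_p/\|u\|_p\to0$ as $m\to\infty$.

Put $\mathbf f=(I+\lambda K)u$, so that $R\mathbf f=u$. Then both
$$\frac{\|\mathbf f\|_p}{\|R\mathbf f\|_p}\quad\text{and}\quad\frac{\|(I-K)\mathbf f\|_p}{\|R(I-K)\mathbf f\|_p}$$
tend to $|1-\lambda\kappa(t)|$. The second ratio is the forest's bias divided by Boulevard's. Since $\kappa$ is continuous and $\kappa(1)=0$, its permitted values are dense in $[0,\kappa_p]$. This proves the remaining claims. ∎

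### A.4 Proof of Theorem 3.2

*Upper bounds.* Sort the design. The forest induces finitely many partitions of $\{1,\dots,n\}$ into intervals. Label them $q=1,\dots,T$, and let $m_q$ be $\lambda$ times the probability of $q$. Add the partition into singletons as $q=0$, with $m_0=1$. Fix $i$ and let $u=Re_i$, where $e_i$ is the $i$th unit vector. Then
$$\sum_{q\ge0}m_qS_qu=e_i,\qquad 0\le u_i\le1.$$

Define a continuous path $z_q$ on $\mathbb R$ that vanishes on $(-\infty,0]$, has slope $(S_qu)_j$ on $(j-1,j)$, and is constant on $[n,\infty)$. The *cuts* of $q$ are $0$, $n$, and those $j$ for which $q$ separates $j$ from $j+1$. Averaging preserves the sum over each leaf, so:

- **(a)** $z_q$ changes slope only at cuts of $q$, and it equals $z_0$ at every such cut;
- **(b)** away from the integers, $\sum_qm_qz_q'$ is the indicator of $(i-1,i)$.

*Step 1: a sign property.* For a convex $C^1$ function $\phi$, let $\Phi=\sum_qm_q\phi(z_q)$. This is convex between consecutive integers. By (a), the jump of $\Phi'$ at an integer $j$ equals $\phi'(z_0(j))$ times the jump of $\sum_qm_qz_q'$. By (b), it is zero unless $j\in\{i-1,i\}$.

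Thus $\Phi$ is convex on $(-\infty,i-1]$ and on $[i,\infty)$. It is constant on each side of $[0,n]$, so it is nondecreasing on the first interval and nonincreasing on the second.

Fix a non-integer $s<i-1$ and a level $a$. We can choose $\phi'$ to agree with either $\mathbf 1_{(a,\infty)}$ or $-\mathbf 1_{(-\infty,a)}$ at the finitely many points $z_q(s)$. Hence
$$P^+(a):=\sum_{q:\,z_q(s)>a}m_qz_q'(s)\ge0,\qquad P^-(a):=\sum_{q:\,z_q(s)<a}m_qz_q'(s)\le0.\tag{6}$$
For $s>i$ both signs are reversed.

*Step 2: the range of the paths.* Put $\alpha=z_0(i-1)$ and $\beta=z_0(i)=\alpha+u_i$. Take $\phi(z)=\operatorname{dist}(z,[\alpha,\beta])^2$. Now the jumps at $i-1$ and $i$ also vanish, so $\Phi$ is bounded and convex on $\mathbb R$, hence constant.

Each summand of $\Phi$ is therefore affine between consecutive integers. Wherever $\phi(z_0)$ vanishes, so do its one-sided derivatives. Moving outward from $[i-1,i]$ gives $\phi(z_0)\equiv0$. Thus $z_0$ stays in $[\alpha,\beta]$, and by (a) so does every $z_q$.

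*Step 3: the distance travelled.* Let
$$\Psi(s)=\sum_{0\le q<q'\le T}m_qm_{q'}|z_q(s)-z_{q'}(s)|,$$
so that $\Psi(0)=\Psi(n)=0$. For all but finitely many $s$, paths that coincide at $s$ have equal slopes there, and
$$\Psi'(s)=\sum_{q}m_{q}\big\{P^+(z_{q}(s))-P^-(z_{q}(s))\big\}.$$
For $s<i-1$, every term is nonnegative by (6). By (6) and (b), the term $q=0$ is at least
$$\big|P^+(z_0(s))+P^-(z_0(s))\big|=\Big|\sum_{q:\,z_q(s)=z_0(s)}m_qz_q'(s)\Big|\ge|z_0'(s)| .$$
Likewise $-\Psi'(s)\ge|z_0'(s)|$ for $s>i$. Integrating,
$$\sum_{j\ne i}|u_j|\le\Psi(i-1)+\Psi(i).$$

*Step 4: evaluating the bound.* By Step 2 and (b), the pairs that include $q=0$ contribute
$$\sum_{q\ge1}m_q\{z_q(i-1)-\alpha+\beta-z_q(i)\}=\lambda u_i-(1-u_i)$$
to the right side. At each of the two times, the remaining pairs contribute
$$\int_\alpha^\beta G(a)\{\lambda-G(a)\}\,da\le\lambda^2u_i/4,$$
where $G(a)$ is the total mass of the paths $q\ge1$ lying below $a$. Therefore
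$$\|e_i-u\|_1=1-u_i+\sum_{j\neq i}|u_j|\le\lambda+\lambda^2/2 .$$
This bounds $\|I-R\|_1$. By symmetry and Riesz–Thorin interpolation it bounds $\|I-R\|_p$ for every $p$, which gives the bound on $C_{p,1}$. The upper bound on $\Lambda_1$ follows from (1) and (C3).

*Lower bound.* Take ordered cells $-1,0,1,\dots,N$ with masses proportional to $M^{|j|}$. Use $T$ equally likely trees, with $T$ even and $N>T$. Tree $q\in\{1,\dots,T\}$ cuts after every cell $j\ge1$ with $j\equiv q\pmod T$. It also cuts after cell $-1$ if $q\le T/2$, and after cell $0$ otherwise.

The corner chain moves from $0$ to each of $1,\dots,T/2$ with probability $1/T$, and otherwise to the absorbing cell $-1$. From $j\ge1$ it moves to $\min(j+l,N)$, with $l$ uniform on $\{0,\dots,T-1\}$.

Let $\rho$ be row $0$ of $B_\infty$. Then $\rho(I+\lambda K_\infty)$ is $1+\lambda$ times row $0$ of $K_\infty$. Hence $\rho_0=0$, and for $1\le j<N$,
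$$\rho_j+\frac\lambda T\sum_{l=0}^{\min(T,j)-1}\rho_{j-l}=\frac{1+\lambda}T\,\mathbf 1\{j\le T/2\}.$$
This recursion does not involve $N$. By (C2), its infinite solution satisfies $\sum_{j\ge1}|\rho_j|\le\Lambda_1(\lambda)$. Taking generating functions on $|z|=1$ gives
$$(1+\lambda)\Big|\frac1T\sum_{j=1}^{T/2}z^j\Big|\le\Lambda_1(\lambda)\Big|1+\frac\lambda T\sum_{l=0}^{T-1}z^l\Big|.$$
Put $z=e^{\mathrm i\xi/T}$, let $T\to\infty$, and multiply by $\xi>0$:
$$(1+\lambda)|e^{\mathrm i\xi/2}-1|\le\Lambda_1(\lambda)\,|\mathrm i\xi+\lambda(e^{\mathrm i\xi}-1)|.$$
Choose $\delta=2\pi/(1+\lambda)$ and $\xi=\lambda\delta=2\pi-\delta$. The modulus on the left is $2\sin(\xi/4)\ge\lambda\delta/\pi$. The modulus on the right is $\lambda|e^{-\mathrm i\delta}-1+\mathrm i\delta|\le\lambda\delta^2/2$. Hence $\Lambda_1(\lambda)\ge(1+\lambda)^2/\pi^2$. ∎

### A.5 Proof of Theorem 4.1

*(i) Step 1: a leave-one-out bound.* Form $K$ and $R$ from $\mathcal Q_n$ and $n+1$ observations. Let $K_i$ and $R_i$ be the matrices after deleting observation $i$, and let $k_i$ be the resulting forest weight vector at $x_i$. A subscript $-i$ deletes coordinate $i$. For $v\in\mathbb R^{n+1}$, define
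$$\Delta_iv=K_iv_{-i}-(Kv)_{-i},\qquad(Wv)_i=k_i^Tv_{-i}-\lambda k_i^TR_i\Delta_iv .$$
If $v=(1+\lambda)R\mathbf y$, then $(1+\lambda)\mathbf y_{-i}=(I+\lambda K_i)v_{-i}-\lambda\Delta_iv$. So $(Wv)_i$ is Boulevard's prediction at $x_i$ from the other $n$ observations.

Suppose the leaf of $i$ holds $N\ge2$ points. Deleting $i$ changes the leaf mean by $\{(S_qv)_i-v_i\}/(N-1)$ at each of the other $N-1$ points, and changes nothing elsewhere. Since $\|k_i\|_2\le1$ and $\|R_i\|_2\le1$,
$$|k_i^TR_i\Delta_iv|\le\|\Delta_iv\|_1\le\mathbb E_q|(S_qv)_i-v_i|.\tag{7}$$
Also $|k_i^Tv_{-i}|\le2(K|v|)_i$, because $1/(N-1)\le2/N$. Thus
$$|(Wv)_i|\le\lambda|v_i|+(2+\lambda)(K|v|)_i,$$
and $\|W\|_p\le2(1+\lambda)$ for all $p$. By exchangeability,
$$\mathbb E\int|\hat f_\lambda|^p\,d\mu\le\{2(1+\lambda)^2C_{p,d}(\lambda)\}^p\,\mathbb E|Y|^p.\tag{8}$$
The constant is finite by Theorems 3.1 and 3.2.

*Step 2: reduction to bounded responses.* Both $\hat f_\lambda$ and $f$ depend linearly on the response variable. By (8) and Jensen's inequality, it suffices to treat an $L^p$-dense class of responses. We take those with $f$ continuous and $\epsilon$ bounded.

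For these responses it suffices to prove $L^2$ convergence. This is clear if $p\le2$. If $p>2$, then (8) also holds with a finite constant at some $p'>p$, by Theorem 3.2 or by continuity of $\lambda_p$ on $(2,\infty)$. We can then interpolate between $2$ and $p'$.

*Step 3: $L^2$ convergence.* By Jensen's inequality, each leaf with $N\ge2$ points contributes at most $N/(N-1)$ to $\sum_i\|k_i\|_2^2$. This sum is therefore at most $2L_n$. By (3) and exchangeability, the noise contributes $O(L_n/n)$ to the mean squared error.

For the signal, let $\delta_n\to0$ be the modulus of continuity of $f$ at $d_n$. By (1),
$$(1+\lambda)R\mathbf f=\mathbf f+e,\qquad\|e\|_2\le\lambda\delta_n\sqrt{n+1}.$$
Let $\pi_i$ be the probability that $i$ is alone in its leaf, so that $\sum_i\pi_i\le L_n$. By (7),
$$|(W\mathbf f)_i-f(x_i)|\le(1+\lambda)\delta_n+\|f\|_\infty\pi_i .$$
Hence $\|W(\mathbf f+e)-\mathbf f\|_2^2/(n+1)=O(\delta_n^2+L_n/n)$, uniformly over designs. Exchangeability completes the proof of (i).

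*(ii)* By Section A.3 and (1), for each $m$ there are a design, a finite forest and a nonzero function $\mathbf f_m$ of the design locations with
$$\|(1+\lambda)KR\mathbf f_m\|_p\ge4^m\|\mathbf f_m\|_p.$$
Scale this example into the cube $U_m=[2^{-m},2^{1-m})^d$. Let $\mu_m$ be the empirical distribution of its design, and put $\mu=\sum_{m\ge1}2^{-m}\mu_m$. On $U_m$, let $f$ be the multiple of $\mathbf f_m$ with $L^p(\mu)$ norm $2^{-m}$. Then $Y=f(X)$ lies in $L^p$.

Let $\mathcal Q^{(m)}$ isolate $U_m$, use the given forest inside it, and divide the rest into fixed boxes with sides at most $1/m$. By (C1), the fit on the atoms in $U_m$ converges almost surely to a function of $L^p(\mu)$ norm at least $2^m$.

Choose $n_1<n_2<\cdots$ so that for all $n\ge n_m$ the fitted norm exceeds $2^{m-1}$ with probability at least $1-1/m$, and the trees of $\mathcal Q^{(m)}$ have at most $\sqrt n$ leaves. Using $\mathcal Q^{(m)}$ for $n_m\le n<n_{m+1}$ gives the required sequence. ∎

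### A.6 Proof of Theorem 4.2

*Step 1: the forest.* Fix integers $m,D\ge2$. Set $H_{m-1}=1$ and $H_\ell=1+DH_{\ell+1}$ for $\ell<m-1$. Take a grid of cells with $H_0$ rows and $mD+1$ columns.

We define nested rectangles of cells, called *blocks*. The whole grid is the block of depth 0. A block of depth $\ell$ has $H_\ell$ rows and reaches the last column. Its *anchor* is its lower left cell. If $\ell<m-1$, divide the rows above its bottom row into $D$ equal bands, numbered from the top. Its $j$th *child* is band $j$ with the first $j$ columns of that band removed. No anchor lies in the last column.

To *expand* a block of depth $m-1$, make it a leaf. To expand any other block:

1. Pick a child $j$ uniformly, and let $c$ be its anchor.
2. Cut the block horizontally just above $c$, and cut the lower part vertically just to the right of $c$. Make the lower left piece a leaf. It contains the block's anchor and has $c$ as its upper right cell.
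3. The children $j'>j$ lie in the lower right piece. The children $j'<j$, and any children of child $j$, lie in the upper piece. These blocks occupy disjoint sets of rows, so further cuts isolate them. Expand them independently and make each leftover rectangle a leaf.

Expanding the whole grid produces a random tree structure. Each block is either expanded or picked by its expanded parent. The probability of being picked depends only on depth, with $\eta_0=0$ and $\eta_{\ell+1}=(1-\eta_\ell)/D\le1/D$.

*Step 2: the weights.* Give column $i$ a width proportional to $M^i$, and row $j$ from the bottom a height proportional to $M^j$. Use area as mass. The heaviest cell of a leaf is its upper right cell.

Let $V_\ell$ be the set of anchors of depth $\ell$ for $\ell<m$, and let $V_m$ be the last column. From $V_\ell$ with $\ell<m$, the corner chain stays put with probability $\eta_\ell$ and otherwise moves to $V_{\ell+1}$. It never leaves $V_m$.

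Suppose $g$ takes a constant value $g_\ell$ on each $V_\ell$. Then $B_\infty g$ also takes a constant value $h_\ell$ there, given by (4) for this chain on $m+1$ states. As $D\to\infty$, the equations become
$$h_m=g_m,\qquad h_\ell=(1+\lambda)g_{\ell+1}-\lambda h_{\ell+1}.$$
Letting first $M$ and then $D$ tend to infinity, the prediction in the lower left cell therefore tends to
$$(1+\lambda)\sum_{\ell=1}^{m-1}(-\lambda)^{\ell-1}g_\ell+(-\lambda)^{m-1}g_m.\tag{9}$$
Take $g_\ell=(-1)^{\ell-1}$ and $g=0$ elsewhere. Letting $m\to\infty$ gives $\Lambda_d(\lambda)\ge(1+\lambda)\sum_{\ell\ge0}\lambda^\ell$. For $\lambda<1$, the reverse inequality follows from $\|R\|_1\le(1-\lambda)^{-1}$. This proves (i).

*Step 3: uniform covariates.* For large $m$, isolate the cube $x_0+[0,1/m)^d$ and place the grid in its first two coordinates. Divide the rest of $[0,1]^d$ into fixed boxes with sides at most $1/m$.

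Let $\lambda>1$ and $f(x)=x^{(1)}$. As $M\to\infty$, the cell means of $f-f(x_0)$ tend to $1/(2m)$ in the last column and to zero in the rest of the cube. Boulevard reproduces constants. By (9), we may choose $D$ and $M$ so that the population prediction at $x_0$ is within 1 of
$$f(x_0)+\frac{(-\lambda)^{m-1}}{2m}.$$
Its absolute value diverges with $m$.

Let $\lambda=1$. For suitable $D$ and $M$, (9) shows that the population prediction at $x_0$ integrates $f$ against a signed measure of total variation at least $2m-2$. By the uniform boundedness principle, these predictions diverge in absolute value along a subsequence for some continuous $f$. Keep that subsequence.

In both cases, the population forest differs uniformly from $f$ by at most the modulus of continuity of $f$ at $\sqrt d/m$. For fixed $m$ there are finitely many cells, so by (C1) both sample estimators converge uniformly to their population versions. Let $m$ increase slowly with $n$, as in Section A.5, and slowly enough that every cell has volume at least $1/\log n$. This proves (ii). ∎

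### A.7 Proof of Proposition 4.3

For $\lambda<1$, the defining equation gives $\|\rho_d\|_{L^1}\le(1+\lambda)/(1-\lambda)$. For any $\lambda$ and $m$, iterating it gives
$$\rho_d=(1+\lambda)\sum_{\ell=1}^m(-\lambda)^{\ell-1}\tau^{*\ell}+(-\lambda)^m\tau^{*m}*\rho_d .$$
Under the density $\tau^{*\ell}$, the coordinates are i.i.d. with mean zero and variance $\ell/6$. The shell
$$E_\ell=\{x:|6\|x\|_2^2/d-\ell|<1/2\}$$
therefore has probability tending to 1 as $d\to\infty$.

Let $g=(-1)^{\ell-1}$ on $E_\ell$ for $1\le\ell<m$, and let $g=0$ elsewhere. Then $g$ vanishes outside a centered ball whose $\tau^{*m}$-probability tends to zero. The inequality of Anderson (1955) implies that translating a symmetric convex set cannot increase its probability under a symmetric log-concave density, and $\tau^{*m}$ is such a density. Hence
$$\|\rho_d\|_{L^1}\ge\int g\rho_d\ge(1+\lambda)\sum_{\ell=1}^{m-1}\lambda^{\ell-1}-o(1)\big(1+\|\rho_d\|_{L^1}\big).$$
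Rearrange, let $d\to\infty$, and then let $m\to\infty$. ∎

### A.8 Proof of Theorem 5.1

*(i)* Convexity of $\sinh$ on $[0,\infty)$ gives $\lambda_p\ge(1-2/p)^{-2}$, so we can choose $p>2$ with $\lambda<\lambda_p$. With $c=(1+\lambda)/(1-\lambda/\lambda_p)$, Theorem 3.1 gives
$$\|r_n\|_\infty\le\|r_n\|_p\le c\|k_n\|_p\le c\,\|k_n\|_\infty^{1-2/p}\|k_n\|_2^{2/p}.$$
Conversely, $k_n=(I+\lambda K)r_n/(1+\lambda)$ gives $\|k_n\|_\infty\le\|r_n\|_\infty$. Together with (3), these prove the equivalence.

For $\delta>0$, the Lindeberg sum of $\sum_ir_{n,i}\epsilon_i/\|r_n\|_2$ is at most
$$\mathbb E\big[\epsilon^2\mathbf 1\{|\epsilon|>\delta\|r_n\|_2/\|r_n\|_\infty\}\big],$$
which tends to zero. The central limit theorem follows.

*(ii)* By Theorems 3.2 and 4.2(i), $\Lambda_d(\lambda)$ is finite. By (3) and (F2), the standardized bias is at most $\{1+\Lambda_d(\lambda)\}\beta_n/\|k_n\|_2\to0$. Now apply (i).

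*(iii)* By Theorem 4.2(i) and (C3), choose designs, forests and design points $x$ with $\|r(x)\|_1\to\infty$. Repeating every design point $N$ times leaves $\|r\|_1$ unchanged and divides $\|k\|_\infty/\|k\|_2$ by $\sqrt N$. We can therefore arrange (F1).

Set $f(x_i)=c_n\operatorname{sign}(r_{n,i})$, where $c_n=\|k_n\|_2\|r_n\|_1^{-1/2}$. This is well defined because repeated points have equal weights. Then $\beta_n\le2c_n$, so (F2) holds. By (3), Boulevard's standardized bias is at least
$$\frac{c_n(\|r_n\|_1-1)}{(1+\lambda)\|k_n\|_2}\to\infty,$$
while its standardized noise is tight by (i). ∎
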